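\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{A Short Proof of Chi-Squared Subadditivity\\ on Series-Parallel Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2019, Abbe and Boix-Adser\`a \cite{AB19} showed that, for spin
synchronization on a series-parallel graph with arbitrary edge channels, the
Chi-squared mutual information between the terminals is at most the sum of the
informations carried by the paths joining them. The difficult step is parallel
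composition, which they settle by a long computation.

This note proves the theorem in about a page, starting from the definitions.
Parallel composition takes one line, in which the only estimate is
$1/(1+t)\ge 1-t$ and the correction term has mean zero. The argument applies
directly to arbitrary output alphabets. An appendix, which the proof does not
use, gives the optimal bound for parallel composition.
\end{abstract}

\section{Introduction}

\subsection{Spin synchronization model}

Let $G$ be a finite graph, possibly with parallel edges. Its vertices carry
independent spins $X_i$, uniform on $\{-1,+1\}$. Each edge $e$ has a channel
$Q_e$ from $\{-1,+1\}$ to an arbitrary measurable space.

\begin{definition}
The pair $(X,Y)$ is a spin synchronization model on $G$ with edge channels $Q$
if, given $X$, the observations $Y_e$ are independent and $Y_e$ has law
$Q_e(\,\cdot\mid X_iX_j)$ for every edge $e=(i,j)$.
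\end{definition}

We write $Y_H$ for the observations on the edges of a subgraph $H$. Dependence
is measured by the Chi-squared mutual information
\[
 I_2(A;B)=\int\Big(\frac{d\nu_{A,B}}{d(\nu_A\times\nu_B)}-1\Big)^2
 \,d(\nu_A\times\nu_B),
\]
where $\nu$ denotes the law of the indicated variables. The conditional version
$I_2(A;B\mid C)$ is obtained by computing this quantity given $C$ and averaging
over $C$.

\paragraph{Series-parallel graphs}
A graph is series-parallel with terminals $u\ne v$ if it is the single edge
$(u,v)$, or if it is the union of two edge-disjoint series-parallel graphs
$H_1,H_2$ in one of the following ways. In a \emph{series} composition, $H_1$
has terminals $u,w$, $H_2$ has terminals $w,v$, and their only common vertex is
$w$. In a \emph{parallel} composition, both have terminals $u,v$, and they have
no other common vertex.

\subsection{Main result}

Our contribution is a simpler proof of the following statement. Let
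$\cP_G(u,v)$ be the set of self-avoiding paths in $G$ that join $u$ to $v$.

\begin{theorem}[Theorem 1.2 of \cite{AB19}]\label{thm:main}
If $G$ is series-parallel with terminals $u,v$, then every spin synchronization
model on $G$, whatever its edge channels, satisfies
\[
 I_2(X_u;X_v\mid Y_G)\;\le\sum_{P\in\cP_G(u,v)} I_2(X_u;X_v\mid Y_P).
\]
\end{theorem}

The whole proof is in Section~\ref{sec:proof}, and it quotes no earlier result.

\subsection{Comparison to previous results}

\paragraph{Comparison to \cite{AB19}}
The induction on the series-parallel structure and the product rule for series
composition are taken from \cite{AB19}. The difference lies in parallel
composition, which is Lemma A.7 there. Its proof is written for discrete outputs
and takes about two pages. It splits the quantity to be bounded into two terms.
The first is controlled through an inequality for the function $xy/(x+y)$, and
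the second through an expansion in the four conditional laws followed by a
termwise comparison. Display~\eqref{eq:key} below replaces all of this.

\paragraph{Comparison to \cite{BCMR06}}
The closest argument we know is that of Borgs, Chayes, Mossel and Roch for nearly
symmetric Markov chains on trees. The likelihood $1\pm\theta$ and the merging
rule $(\alpha+\beta)/(1+\alpha\beta)$ used below are standard, and appear in
their Lemmas 1 and 4. Approximating $1/(1+t)$ by a polynomial is also their
method. They expand to second order, introduce parameters that record the
asymmetry of the conditional second moments, and minimize a multilinear function
of these parameters over its extreme points (their Proposition 1). They do not
state the parallel step for arbitrary channels, although their computation can
be adapted to give it.

Our new step is to first rewrite the fraction so that its numerator is
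$2-\alpha^2-\beta^2\ge0$. A first-order bound is then enough, and the correction
term averages to exactly zero. The asymmetry of the channels never has to be
measured, and nothing has to be optimized.

\paragraph{Comparison to other bounds}
Theorem~\ref{thm:main} descends from the subadditivity theorem of Evans, Kenyon,
Peres and Schulman for broadcasting on trees \cite{EKPS00}. The percolation
bounds of \cite{AB18,PW18} hold on all graphs, but the first needs symmetric
channels, and the second uses contraction coefficients, which can exceed the
Chi-squared information of an edge. Abin and Gohari \cite[Theorem 1]{AG26} give
a criterion for an $f$-information to be subadditive under every input law. It
requires $t^2f''(t)$ to be concave, and so excludes the Chi-squared case
$f(t)=(t-1)^2$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We (i) describe the observations on a subgraph by one bounded, centered random
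variable, and (ii) multiply the resulting likelihoods when two subgraphs are
composed.

For a subgraph $H$ with terminals $i\neq j$, let $\nu_H$ be the law of $Y_H$, and
put
\[
 \theta_H=\EE[X_iX_j\mid Y_H],\qquad J(H)=I_2(X_i;X_j\mid Y_H).
\]
Then $|\theta_H|\le1$ and $\EE\theta_H=0$. Since $(X,Y)$ and $(-X,Y)$ have the
same law, $\PP[X_i=s,X_j=t\mid Y_H]=(1+st\,\theta_H)/4$ for $s,t=\pm1$. The two
marginals of this law are uniform, so $J(H)=\EE\theta_H^2$ by the definition of
$I_2$. Moreover, by Bayes' rule,
\begin{equation}\label{eq:density}
 \text{given $X_i,X_j$, the law of $Y_H$ has density $1+X_iX_j\theta_H$
 with respect to $\nu_H$.}
\end{equation}
If this conditional law has density $D+X_iX_jN$ with respect to some other
measure $\mu$, then $d\nu_H=D\,d\mu$ and $\theta_H=N/D$. Hence, with the
convention $0/0=0$,
\begin{equation}\label{eq:readoff}
 J(H)=\int \frac{N^2}{D}\,d\mu .
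\end{equation}

\begin{proof}[Proof (of Theorem \ref{thm:main})]
Let $S(G)=\sum_{P\in\cP_G(u,v)}J(P)$. We show that $J(G)\le S(G)$ by induction on
the number of edges. For a single edge, the two sides are equal.

Otherwise $G$ is composed of $H_1$ and $H_2$. Put $\alpha=\theta_{H_1}$ and
$\beta=\theta_{H_2}$, and let $\EE_0$ be expectation under the product measure
$\mu=\nu_{H_1}\times\nu_{H_2}$. Under $\mu$, the variables $\alpha$ and $\beta$
are independent and centered, with second moments $J(H_1)$ and $J(H_2)$. The two
parts meet only at terminals. So, given the spins at all their terminals,
$Y_{H_1}$ and $Y_{H_2}$ are independent, and the density of $Y_G$ with respect to
$\mu$ is the product of the two densities \eqref{eq:density}.

\medskip
(Case 1: series.) Averaging over the middle spin $X_w=s$, the density of $Y_G$
given $X_u,X_v$ is
\[
 \frac12\sum_{s=\pm1}(1+X_us\,\alpha)(1+sX_v\beta)=1+X_uX_v\,\alpha\beta .
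\]
By \eqref{eq:readoff}, $J(G)=\EE_0[\alpha^2\beta^2]=J(H_1)J(H_2)$. The paths
$P\in\cP_G(u,v)$ are exactly the series compositions of a path
$P_1\in\cP_{H_1}(u,w)$ with a path $P_2\in\cP_{H_2}(w,v)$, and the same identity
gives $J(P)=J(P_1)J(P_2)$. Thus $S(G)=S(H_1)S(H_2)$, which is at least $J(G)$ by
induction.

\medskip
(Case 2: parallel.) The density of $Y_G$ given $X_u,X_v$ is
\[
 (1+X_uX_v\alpha)(1+X_uX_v\beta)=(1+\alpha\beta)+X_uX_v(\alpha+\beta),
\]
so $J(G)=\EE_0[(\alpha+\beta)^2/(1+\alpha\beta)]$ by \eqref{eq:readoff}. Let
$r=2-\alpha^2-\beta^2\ge0$. Since $1/(1+t)\ge1-t$ for $t>-1$,
\begin{equation}\label{eq:key}
 \frac{(\alpha+\beta)^2}{1+\alpha\beta}
 \;=\;2-\frac{r}{1+\alpha\beta}
 \;\le\;2-r(1-\alpha\beta)
 \;=\;\alpha^2+\beta^2+\alpha\beta r .
\end{equation}
(If $\alpha\beta=-1$, the left side is $0$ and the right side is $2$.) Each term
of $\alpha\beta r=2\alpha\beta-\alpha^3\beta-\alpha\beta^3$ is linear in one of
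the independent centered variables $\alpha,\beta$, so $\EE_0[\alpha\beta r]=0$.
Therefore $J(G)\le J(H_1)+J(H_2)$. Every path in $\cP_G(u,v)$ lies in exactly one
of the two parts, so $S(G)=S(H_1)+S(H_2)$, which is at least $J(G)$ by induction.
\end{proof}

\section{Future directions}

\paragraph{General graphs}
Conjecture 4.1 of \cite{AB19} asserts that Theorem~\ref{thm:main} holds on every
graph. We do not prove this, since our argument needs the two parts of each
decomposition to interact through a single product of spins.

\paragraph{Domination by an Ising model}
Corollary~\ref{cor:ising} below bounds $J(G)$ by a ferromagnetic Ising
correlation when $G$ is series-parallel. Does that bound hold on every graph?
Together with Fisher's self-avoiding-walk bound on Ising correlations
\cite{Fis67}, a positive answer would imply the conjecture.

\appendix

\section{A sharper property of Chi-squared mutual information}

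This appendix is not needed for Theorem~\ref{thm:main}. It finds the largest
possible value of $J(G)$ in Case 2, which we have not seen stated before. We keep
the notation of Section~\ref{sec:proof}.

\begin{proposition}\label{prop:sharp}
Let $G$ be the parallel composition of $H_1$ and $H_2$, and put $a=J(H_1)$ and
$b=J(H_2)$. Then
\[
 J(G)\le\frac{a+b}{1+ab}.
\]
For all $a,b\in[0,1]$, equality holds for some pair of parallel edges.
\end{proposition}

\begin{proof}
If $a=1$ or $b=1$, the bound reads $J(G)\le1$, so assume $a,b<1$. Let
$q=(1-\alpha^2)(1-\beta^2)$, which equals $(1+\alpha\beta)^2-(\alpha+\beta)^2$.
Since $\EE_0[1+\alpha\beta]=1$, the formula for $J(G)$ in Case 2 and the
Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
 1-J(G)=\EE_0\frac{q}{1+\alpha\beta}
 \ge\frac{(\EE_0\,q)^2}{\EE_0[q(1+\alpha\beta)]}
 =\frac{(1-a)^2(1-b)^2}{(1-a)(1-b)+\EE_0[\alpha^3]\,\EE_0[\beta^3]}.
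\end{equation}
Next, $0\le\EE_0[(1\mp\alpha)(\alpha\pm a)^2]=a(1-a)\mp\EE_0[\alpha^3]$. Hence
$|\EE_0[\alpha^3]|\le a(1-a)$, and likewise $|\EE_0[\beta^3]|\le b(1-b)$. It
follows that $1-J(G)\ge(1-a)(1-b)/(1+ab)$, which is the claimed bound.

For equality, let $H_1$ be an edge with outputs in $\{0,1\}$, where
$Q(1\mid+1)=2a/(1+a)$ and $Q(1\mid-1)=0$. Then $\alpha=-a$ with probability
$1/(1+a)$ and $\alpha=1$ otherwise, so $J(H_1)=a$. Define $H_2$ in the same way
from $b$. The first identity in \eqref{eq:cs}, which holds for all $a,b$, gives
$1-J(G)=(1-a)(1-b)/(1+ab)$.
\end{proof}

\begin{corollary}\label{cor:ising}
In the setting of Theorem~\ref{thm:main}, put $\gamma_e=I_2(X_i;X_j\mid Y_e)$ for
each edge $e=(i,j)$. Let $C(G)$ be the mean of $\sigma_u\sigma_v$ under the
probability measure on $\{-1,+1\}^{V(G)}$ proportional to
$\prod_{e=(i,j)}(1+\gamma_e\sigma_i\sigma_j)$. Then $J(G)\le C(G)\le S(G)$.
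\end{corollary}

\begin{proof}
The three quantities agree on a single edge. Summing out the non-terminal spins
of a part $H$ with terminals $i,j$ leaves a weight proportional to
$1+C(H)\sigma_i\sigma_j$. So, with $c_k=C(H_k)$, the two products computed in
Section~\ref{sec:proof} give $C(G)=c_1c_2$ in series and
$C(G)=(c_1+c_2)/(1+c_1c_2)$ in parallel. Both expressions map $[0,1]^2$ to
$[0,1]$ and are nondecreasing in each variable. Hence $J(G)\le C(G)$ by
induction, using Case 1 and Proposition~\ref{prop:sharp}. The second expression
is at most $c_1+c_2$, so $C(G)\le S(G)$ by induction as well.
\end{proof}

\end{document}
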